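# EXACT COMPLEXITY OF THREE SUBGRADIENT METHODS ON COMPACT MANIFOLDS WITH HEAVY-TAILED ORACLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Riemannian stochastic subgradient descent (RSSG) and its clipped and normalized variants converge on compact manifolds when the noise has only a finite $p$-th moment, $1<p\le2$. We determine their worst-case oracle complexities for weakly convex objectives, at constant confidence, on a fixed compact smooth manifold with an arbitrary smooth retraction. Put $q=p/(p-1)$.

In dimension at least three, clipping tangent steps at length $r\in(0,\infty]$ has complexity of order
$$\varepsilon^{-q-2}\max\{\varepsilon/r,\ (\min\{r,1\}/\varepsilon)^{q-2}\}.$$
The lower bound holds for the best iterate and for all bounded stepsizes chosen before the current sample, even with knowledge of the objective. The noise law may depend on the current stepsize. Thus the order $\varepsilon^{-2q}$ of RSSG is exact, and for $p<2$ the best radius is $r\asymp\varepsilon$.

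In dimension at least four, normalization with a constant batch size and a small constant step length needs order $\varepsilon^{-2q-4}$ calls to control the averaged squared residual. It needs order $\varepsilon^{-q-4}$ calls to visit one approximately stationary point. All lower bounds are specific to these methods.

## 1 INTRODUCTION

Nonsmooth estimation under orthogonality constraints leads to the problem
$$\min_{x\in\mathcal M}f(x),\tag{1}$$
with $f$ weakly convex and $\mathcal M\subset\mathbb R^d$ a compact manifold (Li et al., 2021). Anonymous (2026) studies (1) with tangent oracles satisfying
$$\mathbb E_t\widetilde v_t=v_t\in\partial_{\mathcal M}f(x_t),\qquad \mathbb E_t\|\widetilde v_t-v_t\|^p\le\sigma^p,\qquad 1<p\le2.\tag{2}$$
With $q=p/(p-1)$, that paper proves a high-probability bound of $\widetilde O(\varepsilon^{-2q})$ calls for unclipped RSSG. Its clipped variant, GeoClip, obtains the same exponent. Its normalized variant, GeoNorm, obtains $4q$ without using $p$ or $\sigma$. The analysis rests on the fact that a retraction on a compact manifold already limits the effect of a large sample. Could a better retraction, stepsize rule or analysis lower these exponents?

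Compactness also makes lower bounds harder to prove. A hard instance cannot use a long straight slope, and it cannot throw the iterate far away. We instead fold a valley of slope about $\varepsilon$ and length about $1/\varepsilon$ into one chart, keeping the gradient uniformly Lipschitz. We arrange that long portions of the valley lie *inside the convex hull of earlier portions*. An unbiased oracle can then produce a random step all of whose outcomes move the iterate backward. These steps are short, so neither clipping nor the global shape of the retraction affects them.

**Table 1:** Exponents of $1/\varepsilon$ in the number of oracle calls. The last two columns are exact up to constant factors, except that starred entries are exact up to logarithmic factors. The lower bounds need dimension at least three, and for GeoNorm dimension at least four and a small step length. The earlier bound $2q+4$ comes from tuning Theorem 5.4 of Anonymous (2026).

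| Method | Parameters | Earlier upper bound | Averaged residual | First visit |
|---|---|---|---|---|
| RSSG | best bounded predictable stepsizes | $2q$ | $2q$ | $2q$ |
| GeoClip | same, $r$ independent of $\varepsilon$ | $2q$ | $2q$ | $2q$ |
| GeoClip | same, best $r$ | – | $q+2$ | $q+2$ |
| GeoNorm | best constant $\alpha,B$ | $2q+4$ | $2q+4$ | $q+4$ |
| RSSG, GeoClip | $\eta\asymp T^{-1/2}$, $r$ fixed | $4q-4$ | $(4q-4)^*$ | $(4q-4)^*$ |
| GeoNorm | $B=T$, $\alpha\asymp T^{-1/2}$ | $4q$ | $4q$ | $\max\{8,2q\}$ |

We prove three results, summarized in Table 1.

- In dimension at least three, we find the complexity of GeoClip at every step radius, with RSSG as the case $r=\infty$. One instance defeats all bounded stepsize rules that do not look at the current sample.
- In dimension at least four, we characterize the constant parameters with which small-step GeoNorm succeeds in subexponential time. Under the averaged criterion it is slower than RSSG for every $p$. For a first visit it is faster exactly when $p<4/3$.
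- Under the same restrictions, we determine the exponents of the schedules that use neither $p$ nor $\sigma$. Together, the results show that all five oracle exponents in Table 1 of Anonymous (2026) are exact for that paper's schedules and criterion.

## 2 RELATED WORK

**Lower bounds for stochastic gradient descent.** The closest result is due to Fatkhullin et al. (2025, revised 2026). They prove an $\varepsilon^{-2q}$ lower bound for unclipped SGD on smooth Euclidean problems, for every deterministic positive nonincreasing stepsize schedule. Drori & Shamir (2020) prove SGD-specific $\varepsilon^{-4}$ bounds under finite variance. Our bound holds on a prescribed compact manifold, permits nonmonotone and history-dependent stepsizes, and gives the full dependence on the clipping radius.

**Clipping and normalization.** For smooth Euclidean problems, clipping attains the optimal dimension-free exponent $q+2$ (Zhang et al., 2020). Mini-batch normalization attains it for the averaged unsquared gradient norm (Hübler et al., 2025). Koloskova et al. (2023) show that a fixed clipping threshold causes unavoidable bias. Euclidean weakly convex upper bounds appear in Zhu et al. (2026) and Tyurin et al. (2026). Our upper bounds adapt the arguments of Davis & Drusvyatskiy (2019) and Anonymous (2026), and our main contribution is the matching lower bounds. Hiding the mean in a rare sample, as in Lemma D.1, is a standard device (Zhang et al., 2020; Arjevani et al., 2023).

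**Long valleys in fixed dimension.** Our objective is a finite-scale relative of Whitney's (1935) function that is nonconstant on an arc of critical points, and its path uses Peano's ordering of subcubes. Valleys underlie the query lower bounds of Vavasis (1993) and Bubeck & Mikulincer (2020). Recursive valleys show that gradient descent has the optimal exponent on $\mathbb R^d$ for fixed $d\ge7$ (Zhou et al., 2026) and $d\ge6$ (Ou et al., 2026). Those results use exact oracles and an unbounded domain. On a fixed cube, other algorithms have smaller exponents (Bubeck & Mikulincer, 2020; Ou et al., 2026). We accordingly make no minimax claim.

## 3 PROBLEM SETTING AND GEOMETRIC PRELIMINARIES

Let $\mathcal M\subset\mathbb R^d$ be a compact $C^\infty$ embedded manifold without boundary, of dimension $m$. Let $P_x$ be the orthogonal projection onto $\mathrm T_x\mathcal M$, and put $\partial_{\mathcal M}f(x)=P_x\partial f(x)$. Fix $\rho,G,\sigma,\bar\eta>0$, $p\in(1,2]$ and $\bar\rho>\rho+G/\operatorname{reach}(\mathcal M)$.

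Constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on these data and the retraction. The accuracy $\varepsilon$ is always smaller than such a constant.

**Assumption 3.1 (Objective).** *The function $f+\frac\rho2\|\cdot\|^2$ is finite and convex on $\mathbb R^d$. All subgradients of $f$ at points of $\mathcal M$ have norm at most $G$.*

**Assumption 3.2 (Oracle).** *Conditionally on the history, the sample $\widetilde v_t\in\mathrm T_{x_t}\mathcal M$ satisfies (2). Samples in one batch are conditionally independent and have a common mean.*

### 3.1 PROXIMAL STATIONARITY

Let $\widehat x$ be a measurably chosen minimizer in
$$\Phi(x)=\min_{y\in\mathcal M}\Big\{f(y)+\frac{\bar\rho}2\|y-x\|^2\Big\},$$
and put $\Theta(x)=\bar\rho\|x-\widehat x\|$. Set $\mu=\frac12(\bar\rho-\rho-G/\operatorname{reach}(\mathcal M))$. For $x,y\in\mathcal M$ and $v\in\partial_{\mathcal M}f(x)$,
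$$\Phi(y)\le\Phi(x)+\bar\rho\langle y-x,x-\widehat x\rangle+\tfrac{\bar\rho}2\|y-x\|^2,\tag{3}$$
$$\langle v,x-\widehat x\rangle\ge\mu\|x-\widehat x\|^2,\tag{4}$$
$$\operatorname{dist}(0,\partial_{\mathcal M}f(\widehat x))\le\Theta(x).\tag{5}$$

These facts are standard; see Li et al. (2021) and Anonymous (2026, Appendices B, C and E). Inequality (3) uses $\widehat x$ as a competitor at $y$. Inequality (4) combines minimality, weak convexity and the bound $\|(I-P_x)(y-x)\|\le\|y-x\|^2/(2\operatorname{reach}\mathcal M)$. Inequality (5) is the optimality condition at $\widehat x$. By (3), $\Phi$ is $C$-Lipschitz on $\mathcal M$.

### 3.2 RETRACTION ESTIMATES

Fix any smooth retraction $\mathcal R$, defined on all steps that the method may take. Taylor expansion and compactness give
$$\|\mathcal R_x(\xi)-x-\xi\|\le C\|\xi\|^2,\qquad\|\mathcal R_x(\xi)-x\|\le C\min\{\|\xi\|,1\},\tag{6}$$
$$\|P_x-P_y\|\le C\|x-y\|,\qquad\|(I-P_x)(y-x)\|\le C\|y-x\|^2.\tag{7}$$
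Short steps satisfy $\|\mathcal R_x(\xi)-x\|\le2\|\xi\|$. By the inverse function theorem, a local inverse $\mathcal R_x^{-1}(y)$ exists and is smooth near the diagonal of $\mathcal M\times\mathcal M$.

## 4 THE METHODS AND TWO SUCCESS CRITERIA

Let $\operatorname{clip}_r$ be the projection onto the ball of radius $r$. Let $\operatorname{nrm}(z)=z/\|z\|$, with $\operatorname{nrm}(0)=0$. GeoClip with radius $r$ is
$$x_{t+1}=\mathcal R_{x_t}\big(-\operatorname{clip}_r(\eta_t\widetilde v_t)\big).\tag{8}$$
A stepsize $\eta$ and a gradient threshold $\Lambda$ correspond to $r=\eta\Lambda$. RSSG is the case $r=\infty$.

Stepsizes are *predictable* if $\eta_t$ is part of the history before $\widetilde v_t$ is drawn. They may depend on $f$, the horizon, all earlier samples and private randomness.

GeoNorm has a constant step length $\alpha$ and batch size $B$:
$$x_{t+1}=\mathcal R_{x_t}\big(-\alpha\operatorname{nrm}(\bar v_t)\big),\qquad \bar v_t=\frac1B\sum_{j=1}^B\widetilde v_{t,j}.\tag{9}$$

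Write $\tau_\varepsilon=\inf\{t:\Theta(x_t)\le\varepsilon\}$. An *instance* consists of a starting point, an objective and an oracle satisfying Assumptions 3.1–3.2.

**Definition 4.1 (Guarantees).** *A parameter choice with horizon $T$ has the **average guarantee** if, on every instance, $T^{-1}\sum_{t\le T}\Theta(x_t)^2\le\varepsilon^2$ with probability at least $1/2$. It has the **visit guarantee** if, on every instance, $\mathbb P(\tau_\varepsilon\le T)\ge1/2$.*

The first is the criterion of Anonymous (2026) at constant confidence, and it implies the second. The second does not require the method to identify its good iterate.

## 5 MATCHING BOUNDS UNDER FINITE-MOMENT NOISE

### 5.1 THE STEP RADIUS DETERMINES THE COST OF RSSG AND GEOCLIP

For $r\in(0,\infty]$, put $s=\min\{r,1\}$ and
$$Q(\varepsilon,r)=\max\big\{\varepsilon^{-q-1}s^{-1},\ \varepsilon^{-2q}s^{q-2}\big\}.$$

**Theorem 5.1 (Complexity at every radius).** *Let $m\ge3$ and $r\in(0,\infty]$.*

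*(a) There are an objective with $\rho$-Lipschitz gradient, a starting point, and an oracle whose law depends only on $(x_t,\eta_t)$, satisfying Assumptions 3.1–3.2, with the following property. For all predictable stepsizes in $[0,\bar\eta]$ and all $T$, iteration (8) satisfies*
$$\mathbb P(\tau_\varepsilon\le T)\le CT/Q(\varepsilon,r).$$

*(b) There is a constant stepsize in $(0,\bar\eta]$ such that, on every instance and for every $\delta\in(0,1)$, the bound $T^{-1}\sum_{t\le T}\Theta(x_t)^2\le\varepsilon^2$ holds with probability at least $1-\delta$ whenever $T\ge C\,Q(\varepsilon,r)\log(2/\delta)$.*

The constants do not depend on $r$. The GeoClip schedules of Anonymous (2026) keep $\eta\Lambda$ of constant order, which explains why they share the exponent of RSSG. For $p<2$, the order $\varepsilon^{-q-2}$ is attained if and only if $r\asymp\varepsilon$.

The two terms in $Q$ have different causes. For small $r$, the oracle returns zero except with probability about $\varepsilon^q$, and about $1/(\varepsilon r)$ nonzero steps are needed to traverse the valley. For large $r$, the valley contains about $s^{-2}$ stages of diameter about $s$, each surrounded by earlier points. The moment condition permits a backward jump with probability about $(\eta_t/s)^p$. Small stepsizes advance slowly and large ones trigger these jumps, so each stage costs about $(s/\varepsilon^2)^q$ calls. Appendices A–D give the proof.

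### 5.2 NORMALIZATION HAS TWO DIFFERENT COMPLEXITIES

**Theorem 5.2 (Parameters of GeoNorm).** *Let $m\ge4$. There are constants $\alpha_*,c,C>0$ such that the following holds for (9) with $0<\alpha\le\alpha_*$ and $T\le\exp(c/\varepsilon^2)$.*

*(a) The visit guarantee requires*
$$\alpha\le C\varepsilon^2,\qquad T\ge\frac c{\alpha\varepsilon^2},\qquad B\ge c\,\varepsilon^{-q}.$$

*(b) The average guarantee requires, in addition, $B\ge c\,\varepsilon^{-2q}$.*

*(c) With $c$ and $C$ interchanged, the conditions in (a) and (b) are sufficient for the respective guarantees.*

*Consequently, over all $T,B$ and $\alpha\le\alpha_*$, the least cost $TB$ has order $\varepsilon^{-q-4}$ for a visit and $\varepsilon^{-2q-4}$ for the average.*

Each necessary condition comes from one example in Appendix E. A long step admits a two-cycle with residual of order $\sqrt\alpha$. A sharp crease makes the method spend almost all its step length crossing the valley. A small batch lets the oracle choose the direction.

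For (b), the oracle drives the iterate up a valley of slope about $B^{-1/q}$. The iterate then descends a steep ramp to the bottom and repeats the circuit. Most iterates have a small residual, but the ramp dominates the average of the squares.

### 5.3 ORACLE COSTS WITH UNKNOWN MOMENT PARAMETERS

**Corollary 5.3 (Schedules independent of $p,\sigma$).** *Constants here may also depend on the schedule.*

*(a) Let $m\ge3$, fix $r\in(0,\infty]$, and run (8) with a constant stepsize $\eta\asymp T^{-1/2}$. Either guarantee requires $T\ge c(\varepsilon^2\log(1/\varepsilon))^{-2(q-1)}$, and $T\ge C\varepsilon^{-4(q-1)}$ suffices for both.*

*(b) Let $m\ge4$, and run (9) with $B=T$ and $\alpha=\alpha_0/\sqrt T$, where $0<\alpha_0\le\alpha_*$. The least oracle cost has order $\varepsilon^{-4q}$ for the average and $\varepsilon^{-\max\{8,2q\}}$ for a visit.*

The oracle advantage of the single-sample schedules, suggested by the earlier upper bounds, is therefore real under the averaged criterion. For first visits, the order reverses when $p<3/2$.

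## 6 CONCLUSION

In dimension at least three, no fixed smooth retraction and no bounded predictable stepsize rule improves the order of RSSG. For $p<2$, clipping improves it only through a radius that shrinks with the accuracy. In dimension at least four, small-step normalization with constant parameters is polynomially slower than the best clipping under both criteria. Our lower bounds do not cover lower dimensions, momentum, general stepsizes that use the current sample, or GeoNorm with varying parameters.

## A UPPER BOUNDS

The first lemma is the concentration argument of Anonymous (2026).

**Lemma A.1 (From drift to confidence).** *Suppose that, for some $a>0$ and all $t$,*
$$\mathbb E_t\Phi(x_{t+1})\le\Phi(x_t)-a\big(\Theta(x_t)^2-\varepsilon^2/2\big),\qquad\mathbb E_t\|x_{t+1}-x_t\|^2\le Ca\varepsilon^2.$$
*If $Ta\varepsilon^2\ge C'\log(2/\delta)$, then $T^{-1}\sum_{t\le T}\Theta(x_t)^2\le\varepsilon^2$ with probability at least $1-\delta$.*

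*Proof.* Put $X=Ta\varepsilon^2$ and $\ell=\log(2/\delta)$. Since $\Phi$ is Lipschitz, the martingale differences $\Phi(x_{t+1})-\mathbb E_t\Phi(x_{t+1})$ are bounded by $C$, and their conditional variances sum to at most $CX$. By Freedman's (1975) inequality, their sum is at most $C(\sqrt{X\ell}+\ell)$ with probability at least $1-\delta$. On this event, telescoping gives
$$a\sum_{t\le T}\Theta(x_t)^2\le X/2+C(1+\sqrt{X\ell}+\ell)\le X.\qquad\square$$

*Proof of Theorem 5.1(b).* Put $\xi=-\eta\widetilde v_t$. Considering $\|\xi\|\le s$ and $\|\xi\|>s$ separately in (6) gives
$$\|x_{t+1}-x_t\|^2\le Cs^{2-p}\|\xi\|^p,\qquad\|x_{t+1}-x_t-\xi\|\le Cs^{1-p}\|\xi\|^p.$$
Since $\mathbb E_t\|\xi\|^p\le C\eta^p$, inequalities (3) and (4) yield
$$\mathbb E_t\Phi(x_{t+1})-\Phi(x_t)\le-\frac\mu{\bar\rho}\eta\,\Theta(x_t)^2+C\eta^p\big(s^{1-p}\Theta(x_t)+s^{2-p}\big).$$
Lemma A.1 therefore applies with $a=\mu\eta/(2\bar\rho)$ whenever
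$$\eta^{p-1}\le c\min\{\varepsilon s^{p-1},\ \varepsilon^2s^{p-2}\}.\tag{10}$$
Equality in (10) gives $1/(\eta\varepsilon^2)\asymp Q(\varepsilon,r)$. $\square$

*Proof of Theorem 5.2(c).* The von Bahr–Esseen (1965) inequality states that $\mathbb E|\sum X_j|^p\le2\sum\mathbb E|X_j|^p$ for independent centered scalars. Averaging over Gaussian linear functionals extends it to vectors. Hence
$$e:=\mathbb E_t\|\bar v_t-v_t\|\le2\sigma B^{-1/q}.$$

Put $D=\|x_t-\widehat x_t\|$. Combining (3), (4) and (6) with $\|\operatorname{nrm}\bar v_t-\operatorname{nrm}v_t\|\le2\|\bar v_t-v_t\|/\|v_t\|$ gives
$$\mathbb E_t\Phi(x_{t+1})-\Phi(x_t)\le-\bar\rho\alpha\,\frac{\mu D^2-2eD}{\|v_t\|}+C\alpha^2.\tag{11}$$
Here $\mu D\le\|v_t\|\le G$, and the fraction is read as zero when $D=0$.

If $e\le c\varepsilon$ and $\alpha\le c\varepsilon^2$, the right side is at most $-c\alpha\varepsilon^2$ while $\Theta(x_t)>\varepsilon$. Thus $\mathbb E\tau_\varepsilon\le C/(\alpha\varepsilon^2)$, and Markov's inequality gives the visit guarantee.

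At every point, the right side of (11) is at most $-c\alpha\Theta(x_t)^2+C\alpha(e+\alpha)$. If $e+\alpha\le c\varepsilon^2$, Lemma A.1 applies with $a\asymp\alpha$ and gives the average guarantee. $\square$

## B LATTICE PATHS SURROUNDED BY THEIR PAST

Fix $k\ge3$. Constants in this appendix depend only on $k$. A nearest-neighbor path $z_0,\dots,z_N$ in $\mathbb Z^k$ is *$A$-spread*, for $A\ge1$, if
$$|i-j|\le A\|z_i-z_j\|^2\quad\text{for all }i,j.$$
Such a path is self-avoiding. A *block* of side $S$ is a path that lies in a lattice cube of side $S$ and joins two opposite corners. An $A$-spread block has length $N\le AkS^2$.

**Lemma B.1 (Operations on blocks).** *Consider an $A$-spread block in $[0,S]^k$ of length $N$.*

*(a) Attaching an outward axis-parallel segment at each end gives an $A$-spread path.*

*(b) Prolong the block by at most $E$ edges of $S\mathbb Z^k$. Suppose the result is self-avoiding and the new edges meet the cube only at the two end corners. Then it is $A'$-spread, with $A'$ depending only on $A,E,k$.*

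*(c) If $A\ge2\cdot3^k$, there is an $A$-spread block containing $3^k$ disjoint isometric copies of the given one, each traversed in its original order. Its side $S'$ and length $N'$ satisfy*
$$3S\le S'\le3S+4\sqrt N,\qquad3^kN\le N'\le3^kN(1+2N^{-1/2}).$$

*Proof.* (a) Let the block run from $0$ to $S\mathbf 1$. A new initial vertex has the form $-te_i$ with $t$ a positive integer. Every vertex $z$ of the block or of the final segment has nonnegative coordinates, so $\|z+te_i\|^2\ge\|z\|^2+t$. The symmetric inequality holds at the other end. Together they preserve the spread inequality.

(b) Regard the cube and the new edges as pieces. Disjoint pieces are at distance at least $S$, and the total length is at most $(Ak+E)S^2$. Pairs in touching pieces are covered by the calculation in (a).

(c) Put $g=\lceil\sqrt N\rceil$. Given a path between opposite corners of a box, place three copies along one coordinate direction, with gaps $g$. Reflect the middle copy in all other coordinates, and join consecutive copies by straight bridges of length $g$. The result again joins opposite corners of a box. Doing this once in each direction gives
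$$S'=3S+2g,\qquad N'=3^kN+(3^k-1)g\le2\cdot3^kg^2.$$
The spread inequality therefore holds for pairs at distance at least $g$.

Each copy lies in one of the $3^k$ small cubes, and each bridge lies in the convex hull of two adjacent cubes. Two such sets with no cube in common are separated by at least $g$ in some coordinate. Any closer pair thus lies in a single copy with its attached bridges, where (a) applies. $\square$

**Lemma B.2 (Stages and anchors).** *Let $1\le\mathsf s\le\mathsf S$. There is a $C$-spread block of side $S\in[\mathsf S,C\mathsf S]$ and length $N\asymp S^2$ that contains $J\ge c(\mathsf S/\mathsf s)^2$ disjoint sub-blocks, called stages, with two properties.*

1. *All stages have the same side $S_0\in[\mathsf s,C\mathsf s]$ and the same length $N_0\asymp S_0^2$, with $N_0\ge3$.*
2. *Each stage has $k+1$ anchors. These are earlier vertices of the path, within distance $CS_0$ of the stage. Their convex hull contains the ball of radius $S_0$ around every point of the stage's cube.*

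*Proof.* Since $3^{k/2}>5$, operation (c) gives
$$S'/\sqrt{N'}\le\max\{2,S/\sqrt N\}.$$
Under iteration, length therefore stays comparable to squared side, and each step multiplies the side by a bounded factor. Start with a monotone path across the unit cube and iterate until the side $S_0$ is at least $\mathsf s$. This block is the stage.

Next put $L=3(k+1)$ and $z^*=3(k,k-1,\dots,1)$. In units of $S_0$, follow this route:

1. From $0$, raise coordinates $1,\dots,k$ in turn to $L$.
2. Lower coordinates $1,\dots,k$ in turn to reach $z^*$.
3. Cross the cube $z^*-[0,1]^k$ from $z^*$ to $z^*-\mathbf 1$ by a copy of the stage.
4. Lower the first coordinate by one, raise the last to $L+1$, and then raise the others in turn to $L+1$.

Part 1 has $y_1=L$ or $y_2=0$. Parts 2 and 3, after leaving $L\mathbf 1$, have $y_1<L$ and $y_2>0$. Part 2 satisfies $y\ge z^*$ coordinatewise. The later vertices of part 4 satisfy either $y_k=L+1$, or both $y_1=z_1^*-2$ and $y_2>0$. The route thus satisfies Lemma B.1(b) and is a $C$-spread block of side $(L+1)S_0$.

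The anchors are the $k+1$ corners of part 1, endpoints included. Their hull is $\{L\ge y_1\ge\dots\ge y_k\ge0\}$. Every point of $z^*-[0,1]^k$ lies in this simplex, at distance at least $\sqrt2$ from its boundary.

Finally, apply operation (c) to the route until the side is at least $\mathsf S$. Lengths grow geometrically, so the product of the factors $1+2N^{-1/2}$ is bounded. Hence $N\le CJN_0$, which gives the bound on $J$. $\square$

## C THE HARD OBJECTIVE

### C.1 A CLOSED CURVE AND ITS TUBE

Fix $x_0\in\mathcal M$ and identify $\mathrm T_{x_0}\mathcal M$ with $\mathbb R^m$. Let $\varphi$ be the local inverse of $x\mapsto P_{x_0}(x-x_0)$, on a ball where
$$\|y-y'\|\le\|\varphi(y)-\varphi(y')\|\le1.1\|y-y'\|.$$
We use $k=m$, except in Lemma E.2, and regard $\mathbb R^k$ as the span of the first $k$ coordinates.

For a small spacing $b$, take the block of Lemma B.2 with $\mathsf S=c_0/b$, running from $0$ to $S\mathbf 1$. Unless stated otherwise, take $\mathsf s=1$. The constant $c_0$ is chosen small first, and $b$ is then taken sufficiently small. The width $W=Sb$ lies in $[c_0,Cc_0]$, and $Nb\asymp1/b$ once $c_0$ is fixed.

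Close the block into a cycle as follows. From $S\mathbf 1$, raise $y_1$ to $4S$, lower $y_2$ to $-S$, lower $y_3,\dots,y_k$ and then $y_1$ to $0$, and raise $y_2$ to $0$. The cycle has length $\bar N\asymp S^2$. The part $2S\le y_1\le3S$ of the first added segment is the *ramp*. By Lemma B.1(b), the cycle with the ramp removed is $C$-spread.

Parametrize the cycle at unit speed, with vertex $z_i$ at time $i$. Let $Z$ be its convolution with a fixed even mollifier supported in $[-\frac1{10},\frac1{10}]$, and put
$$\gamma(u)=\varphi\big(bZ(u/b)\big),\qquad u\in\mathbb R/\bar Nb\mathbb Z.$$
The block corresponds to $u\in[0,Nb]$, and the ramp to an interval $I$ of length $W$. With $|u-u'|$ denoting cyclic distance,
$$0.7\le\|\gamma'\|\le1.1,\qquad\|\gamma''\|\le C/b,\qquad\|\gamma'''\|\le C/b^2,$$
$$\|\gamma(u)-\gamma(u')\|\ge\min\{|u-u'|/2,\ b/7\}.\tag{12}$$

To check (12), note that on an interval of length at most $1/2$, $Z'$ is a convex combination of two fixed unit vectors that are equal or orthogonal. At larger parameter distances, points of the polygon are at least $1/(2\sqrt2)$ apart, and smoothing moves each by at most $1/10$.

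Put $h=\theta b$ for a small constant $\theta\le1/10$, and define
$$\Omega=\{x\in\mathbb R^d:\operatorname{dist}(x,\gamma)<4h\},\qquad\mathcal T=\{x\in\mathbb R^d:\operatorname{dist}(x,\gamma)\le h\}.$$
By (12), two nearest-point parameters of $x\in\Omega$ differ by at most $16h$. Between them, the second derivative of $\frac12\|x-\gamma(u)\|^2$ is at least $0.49-C\theta>0$. The nearest parameter $u(x)$ is therefore unique and smooth.

Put $n(x)=x-\gamma(u(x))$. Implicit differentiation gives
$$\nabla u=\frac{\gamma'}{\|\gamma'\|^2-\langle n,\gamma''\rangle},\qquad\nabla\tfrac12\|n\|^2=n\perp\nabla u,\qquad Dn=\mathrm{Id}-\gamma'\nabla u^\top.\tag{13}$$
In particular, $\frac12\le\|\nabla u\|\le2$, $\|\nabla^2u\|\le C/h$ and $\|Dn\|\le C$ on $\Omega$.

Let $\mathcal B$ be the ambient ball of radius $0.7W$ around the image of the ramp's midpoint. For $x\in\mathcal B$, every nearest point of $\gamma$ is within $1.4W$ of the center. It thus lies on the image of the straight segment, where the derivatives of $\gamma$ are bounded independently of $b$ and $c_0$. For small $c_0$, the same argument shows that $u$ and $n$ are smooth on $\mathcal B$, with first and second derivatives bounded independently of $b$ and $c_0$.

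### C.2 THE VALLEY

Choose a rescaled smooth bump $\psi\ge0$, supported in $I$, with integral $h\bar Nb\asymp W^2$. We may take $\psi\le CW$, $|\psi'|\le C$, and $\psi\ge cW$ on the middle half of $I$. Define a periodic function $H$ by $H(0)=0$ and $H'=-h+\psi$. On $\Omega\cup\mathcal B$, put
$$F(x)=H(u(x))+\tfrac12\|n(x)\|^2,\qquad\nabla F=H'(u)\nabla u+n.$$

**Lemma C.1 (Uniform extension).** *Some function on $\mathbb R^d$ has the same values and gradients as $F$ on $\mathcal T$, and has a gradient that is bounded and Lipschitz with constants independent of $b$ and $\mathsf s$.*

*Proof.* By Whitney's extension theorem (Stein, 1970, Chapter VI, Theorem 4), it suffices that $F$ and $\nabla F$ be uniformly bounded on $\mathcal T$, which is clear, and that for $x,y\in\mathcal T$,
$$|F(y)-F(x)-\langle\nabla F(x),y-x\rangle|\le C\|x-y\|^2,\qquad\|\nabla F(x)-\nabla F(y)\|\le C\|x-y\|.$$

Boundedness handles $\|x-y\|\ge W/10$. The Hessian of $F$ is bounded on $\Omega$ and on $\mathcal B$. Taylor's formula therefore handles $\|x-y\|<3h$, when the segment lies in $\Omega$. It also handles $\|x-y\|<W/10$ with $u(x)$ or $u(y)$ in $I$, when both points lie in $\mathcal B$.

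In the remaining case, $\|x-y\|\ge3h$ and both parameters are outside $I$. Index the cycle along the complement of the ramp, and round the two parameters to vertices $z_i,z_j$. Then $b\|z_i-z_j\|\le C\|x-y\|$, so the spread property gives
$$|H(u(x))-H(u(y))|\le hb(|i-j|+1)\le C\|x-y\|^2.$$
Both points also satisfy $\|n\|\le h$ and $\|\nabla F\|\le3h\le\|x-y\|$. The two inequalities follow. $\square$

From now on $F$ denotes this extension. For a small constant $\lambda\le1/16$, the function $f=\lambda F$ has $\rho$-Lipschitz gradient of norm at most $G/2$.

### C.3 STEPS INSIDE THE TUBE

Let $x\in\mathcal T\cap\mathcal M$. Since $\nabla u(x)$ is tangent to $\mathcal M$ at $\gamma(u(x))$, (7) gives
$$\|\nabla u-P_x\nabla u\|\le C\|n\|,\qquad\|n-P_xn\|\le C\|n\|^2.\tag{14}$$
For a tangent step with $\|\xi\|\le h$ and $x^+=\mathcal R_x(\xi)$, the segment $[x,x^+]$ lies in $\Omega$. Hence
$$|u(x^+)-u(x)-\langle\nabla u,\xi\rangle|\le C\|\xi\|^2/h,\qquad\|n(x^+)\|^2\le\|n\|^2+2\langle n,\xi\rangle+C\|\xi\|^2.\tag{15}$$

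Write $V_\omega=P_x(\omega\nabla u+n)$. By (13) and (14),
$$|\omega|/3\le\|V_\omega\|\le4|\omega|\qquad\text{when }|\omega|\ge h/2.$$
The Riemannian gradient of $f=\lambda F$ is Lipschitz on $\mathcal M$, so (5) implies $\|P_x\nabla f(x)\|\le C\Theta(x)$. On the tube this gradient is $\lambda V_{H'(u)}$. Therefore
$$\Theta(x)\ge c\,|H'(u(x))|\qquad\text{if }x\in\mathcal T\cap\mathcal M\text{ and }|H'(u(x))|\ge h.\tag{16}$$

**Lemma C.2 (Invariance and speed).** *There is a constant $a_0\in(0,1]$ with the following property. Let $x\in\mathcal T\cap\mathcal M$, and suppose that either $h/2\le|\omega|\le6h$ or $\omega=H'(u(x))\ge h$. For $0\le t\le a_0h$, the point $\mathcal R_x(-t\operatorname{nrm}V_\omega)$ lies in $\mathcal T$. The parameter $u$ moves in the direction $-\operatorname{sign}\omega$, by an amount in $[t/32,4t]$.*

*Proof.* Write the step as $\xi=-aV_\omega$. Then $a|\omega|\ge t/4$ and $a\le6a_0$. By (14) and (15),
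$$u(x^+)-u(x)=-a\omega\big(\|\nabla u\|^2+O(h+a_0)\big).$$
This gives the direction and the lower bound. The upper bound follows from $\|\nabla u\|\le2$ and $\|x^+-x\|\le2t$.

If $|\omega|\le6h$, then $2\langle n,\xi\rangle\le-a\|n\|^2$ and $\|\xi\|^2\le24a_0ah^2$. For small $a_0$, (15) gives
$$\|n(x^+)\|^2\le(1-a)h^2+Ca_0ah^2\le h^2.$$

If $\omega=H'(u(x))\ge h$, then $u(x)\in I$ and the step stays in $\mathcal B$. There, (13) gives $Dn\,n=n$ and
$$Dn\,\nabla u=(1-\langle\gamma',\nabla u\rangle)\nabla u=O(\|n\|).$$
Expanding the vector $n$ itself, and using (14), we obtain
$$n(x^+)=(1-a)n+O(a\omega\|n\|)+O(\|\xi\|^2).$$
Here $\omega\le Cc_0$ and $\|\xi\|^2\le4a\omega h$, with constants independent of $c_0$. For small $c_0$ this yields $\|n(x^+)\|\le h$. $\square$

We decrease $\lambda$ so that $4\lambda\bar\eta\le a_0$.

## D PROOF OF THEOREM 5.1(a)

**Lemma D.1 (Masking).** *Let $v,g$ be tangent vectors of norm at most $\beta$, where $0<\beta\le\sigma/4$, and put $\pi=(4\beta/\sigma)^q$. Return $g$ with probability $1-\pi$, and the exceptional value $g+(v-g)/\pi$ otherwise. This sample has mean $v$ and $p$-th central moment at most $\sigma^p$.*

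*Proof.* The mean is immediate. The moment is at most $2\pi^{1-p}(2\beta)^p=2^{1-p}\sigma^p$. $\square$

Use $f=\lambda F$ and $x_1=\gamma(0)$, and write $v=P_x\nabla f(x)$. Wherever no other rule is specified, the oracle returns $v$. By (16), there is a constant $K$ such that, if $h\ge K\varepsilon$, every point of $\mathcal T\cap\mathcal M$ with $u\in[0,Nb]$ has $\Theta>\varepsilon$. We stop the process when $u$ first exceeds $Nb$.

### D.1 LARGE RADII

Take $h=K\varepsilon$ and $\mathsf s=c_1s/b$, where $c_1\le c_0$ is a small constant. The condition $\mathsf s\ge1$ holds when $r\ge K_1\varepsilon$, for a constant $K_1\ge1$. We treat this range first. Lemma B.2 gives
$$S_0b\asymp s,\qquad J\ge cs^{-2},\qquad D:=(N_0-1)b\ge cs^2/\varepsilon.\tag{17}$$

**The anchors surround the iterate.** Let stage $j$ occupy the parameter interval $[u_j,u_j+N_0b]$. Suppose $x\in\mathcal T\cap\mathcal M$ has its parameter in this interval. Then $y=\varphi^{-1}(x)$ is within $b/5$ of the stage's scaled cube.

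Let $y_0,\dots,y_m$ be the points of $bZ$ at the anchor indices. Each is within $b/10$ of its scaled anchor. Hence $\|y_i-y\|\le CS_0b$, and
$$\max_i\langle y_i-y,e\rangle\ge S_0b/2\quad\text{for every unit }e\in\mathbb R^m.$$
The tangent steps that reach these points are
$$\zeta_i=\mathcal R_x^{-1}(\varphi(y_i))=D\varphi(y)(y_i-y)+O(S_0^2b^2).$$
The singular values of $D\varphi(y)$ are at least one. For small $c_1$, it follows that $\|\zeta_i\|\le s$ and that $\max_i\langle\zeta_i,e\rangle\ge S_0b/4$ for every unit $e\in\mathrm T_x\mathcal M$. Thus the simplex with vertices $\zeta_i$ contains the ball of radius $S_0b/4$ around the origin.

**The oracle.** For $0<\eta\le\bar\eta$ we have $\eta\|v\|\le4\lambda\bar\eta h\le a_0h\le b/4$. Let $\pi_0,\dots,\pi_m$ be the barycentric coordinates of $-\eta v$ in the simplex, and put
$$\pi=\min\{1,(\sigma\eta/(2s))^p\}.$$
Return $v$ with probability $1-\pi$, and return $-\zeta_i/\eta$ with probability $\pi\pi_i$. The mean is $v$, and the $p$-th central moment is at most $\pi(2s/\eta)^p\le\sigma^p$.

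Every step has length at most $s\le r$, so none is clipped. A jump lands on $\gamma$ at a parameter in $[0,u_j)$. By Lemma C.2, an exact step stays in $\mathcal T$ and increases $u$ by at most $\min\{h\eta,b\}$.

**A potential for all stepsizes.** Define
$$U(u)=\sum_{j=1}^J\min\Big\{1,\frac{(u-u_j-b)_+}D\Big\}^q.$$
Then $U(0)=0$, and $U=J$ beyond $Nb$. A step that starts outside all stages leaves $U$ unchanged.

Inside stage $j$, put $w=(u-u_j-b)_+$ and $z=w+h\eta$. The current potential is $j-1+(w/D)^q$. It becomes at most $j-1+(z/D)^q$ after an exact step, and at most $j-1$ after a jump. The expected increase is therefore nonpositive if $\pi=1$. Otherwise it is at most
$$\frac{(1-\pi)z^q-w^q}{D^q}\le\frac{qh\eta z^{q-1}-(\sigma\eta/(2s))^pz^q}{D^q}.$$

Put $X=\sigma\eta z^{q-1}/(2s)$ and $Y=2qhs/\sigma$. Since $p(q-1)=q$, the last numerator equals $XY-X^p$, which is at most $Y^q$ by Young's inequality. By (17), the expected increase is at most $C(\varepsilon^2/s)^q$, whatever stepsize was chosen.

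The event $\tau_\varepsilon\le T$ forces the stopped potential to reach $J$ by time $T$. Markov's inequality gives
$$\mathbb P(\tau_\varepsilon\le T)\le\frac{CT(\varepsilon^2/s)^q}J\le CT\varepsilon^{2q}s^{2-q}=\frac{CT}{Q(\varepsilon,r)}.$$

### D.2 SMALL RADII

Let $r<K_1\varepsilon$, so that $Q(\varepsilon,r)\asymp\varepsilon^{-q-1}/r$. Take $h=\max\{K,K_1/a_0\}\varepsilon$. On the part of the tube with $u\in[0,Nb]$, use Lemma D.1 with $g=0$ and $\beta=h$.

The iterate moves with probability at most $C\varepsilon^q$. A move has direction $-v$ and length at most $r\le a_0h$. By Lemma C.2 it stays in the tube and increases $u$ by at most $4r$. Since $Nb\ge c/\varepsilon$, Markov's inequality gives
$$\mathbb P(\tau_\varepsilon\le T)\le CTr\varepsilon^{q+1}.\qquad\square$$

## E LOWER BOUNDS FOR THE NORMALIZED METHOD

Throughout this appendix, $\alpha\le\alpha_*$ with $\alpha_*$ sufficiently small.

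**Lemma E.1 (A two-cycle).** *For every $\alpha$ there is a noiseless instance with a convex objective on which $\Theta(x_t)\ge c\sqrt\alpha$ for all $t$.*

*Proof.* For a unit vector $e\in\mathbb R^m$, the vector $\mathcal R^{-1}_{\varphi(te)}(\varphi(-te))$ equals $t$ times a smooth function of $(t,e)$ whose norm at $t=0$ is $2$. Its norm therefore equals $\alpha$ at a unique small $t=t(e)>0$, which is continuous in $e$. The odd function $t(e)-t(-e)$ vanishes somewhere on the sphere. We obtain $x,y\in\mathcal M$ and tangent vectors $\xi,\xi'$ with
$$\mathcal R_x(\xi)=y,\qquad\mathcal R_y(\xi')=x,\qquad\|\xi\|=\|\xi'\|=\alpha.$$
By (6), $y-x=\xi+O(\alpha^2)$ and $\xi'=-\xi+O(\alpha^2)$.

Choose a unit vector $w\in\mathrm T_x\mathcal M$ orthogonal to $\xi$, and put $a=c_2\sqrt\alpha$ for a small constant $c_2$. Let $f=\max\{\ell_1,\ell_2,\ell_3\}$, where
$$\ell_1(z)=-\frac G\alpha\langle\xi,z-x\rangle,\qquad\ell_2(z)=-\frac G\alpha\langle\xi',z-y\rangle,\qquad\ell_3(z)=-\frac{G\alpha}4-4\bar\rho a\langle w,z-x\rangle.$$
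For small $\alpha$, this function is $G$-Lipschitz. Only $\ell_1$ is active at $x$, and only $\ell_2$ is active at $y$. Started at $x$, GeoNorm alternates between $x$ and $y$.

At $z=\mathcal R_x(\xi/2+aw)$, both $\ell_1$ and $\ell_2$ equal $-G\alpha/2+O(a^2+\alpha^2)$. As $\alpha\to0$,
$$\ell_3(z)=-G\alpha/4-(4+o(1))\bar\rho a^2,$$
and the distances from $z$ to $x$ and to $y$ are $(1+o(1))a$. For small $c_2$ and $\alpha_*$, we thus have $f(z)=\ell_3(z)$ and
$$\Phi(x),\ \Phi(y)\le-G\alpha/4-3\bar\rho a^2.$$
Since $f\ge\ell_3$, both $\langle w,\widehat x-x\rangle$ and $\langle w,\widehat y-x\rangle$ are at least $3a/4$. Hence $\Theta(x),\Theta(y)\ge\bar\rho a/2$. $\square$

**Lemma E.2 (A creased valley).** *Let $m\ge4$, let $h$ be small, and let $\alpha\le ch^2$. There is a noiseless instance on which $\Theta(x_t)\ge ch$ for all $t\le c/(\alpha h^2)$.*

*Proof.* Use Appendix C with $k=m-1$, and let $w$ be the last basis vector of $\mathrm T_{x_0}\mathcal M$. The affine function $\chi(x)=\langle w,x-x_0\rangle$ vanishes on $\gamma$. On the tube, this gives $\langle w,\nabla u\rangle=0$ and $\langle w,n\rangle=\chi$. Take
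$$f=\lambda F+\kappa|\chi|,\qquad x_1=\gamma(Nb/2),$$
with $\kappa\le G/2$ a constant that is small relative to $\lambda$. Assumption 3.1 holds. Consider $x\in\mathcal T\cap\mathcal M$ with $u(x)\in[0,Nb]$.

We first bound the residual, and may assume $\Theta(x)\le h$. By (5), some $g=\lambda\nabla F(\widehat x)+\kappa\varsigma w$ with $|\varsigma|\le1$ satisfies $\|P_{\widehat x}g\|\le\Theta(x)$. Pair $g$ with $\nabla u(x)$. The Lipschitz bound on $\nabla F$ and (7) give
$$\lambda h/4-C\Theta(x)\le-\langle\nabla u(x),g\rangle\le2\Theta(x)+Ch(h+\kappa).$$
Hence $\Theta(x)\ge ch$.

The oracle returns $v=P_x(\lambda\nabla F+\kappa\varsigma w)$, where $\varsigma=1$ if $\chi(x)\ge0$ and $\varsigma=-1$ otherwise. The chart is small, so $\kappa/2\le\|v\|\le2\kappa$. By (14),
$$\langle n,v\rangle\ge\lambda\|n\|^2+\kappa|\chi|-C(h+\kappa)\|n\|^2\ge\tfrac\lambda2\|n\|^2,\qquad|\langle\nabla u,v\rangle|\le Ch.$$
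Apply (15) to $\xi=-\alpha\operatorname{nrm}v$. Since $\alpha\le ch^2$,
$$\|n(x^+)\|^2\le(1-c\alpha)\|n\|^2+C\alpha^2\le h^2,\qquad|u(x^+)-u(x)|\le C\alpha h.$$
The iterate stays in the tube, and $u$ needs at least $cNb/(\alpha h)\ge c/(\alpha h^2)$ steps to leave $[0,Nb]$. $\square$

**Lemma E.3 (A trap for small batches).** *If $B\le c\varepsilon^{-q}$, there is an instance with a linear objective on which $\mathbb P(\tau_\varepsilon\le T)\le CTe^{-c/\alpha}$.*

*Proof.* Start at $x_0$ and take $f(x)=3\varepsilon\langle w,x\rangle$, with $w\in\mathrm T_{x_0}\mathcal M$ a unit vector. By (5) and (7), $\Theta>\varepsilon$ on a ball of fixed radius around $x_0$. Put $\varrho(x)=\|x-x_0\|$, and shrink the ball so that $\|P_x(x-x_0)\|\ge0.9\varrho(x)$ on it.

In this ball use Lemma D.1 with $\beta=3\varepsilon$ and $g=\beta\operatorname{nrm}(P_x(x-x_0))$. A batch contains an exceptional sample with probability at most $B\pi\le1/20$. If it contains none and $\varrho\ge2\alpha$, then
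$$\varrho(x^+)\le\varrho-0.9\alpha+\frac{\alpha^2}{2\varrho}+C\alpha^2\le\varrho-\frac\alpha2.$$
In all cases $\varrho(x^+)\le\varrho+2\alpha$.

Since $e^{-1/2}+e^2/20<1$, the potential $e^{\varrho/\alpha}$ has nonpositive drift when $\varrho\ge2\alpha$. When $\varrho<2\alpha$, its next value is at most $e^4$. Stopped on leaving the ball, it has expectation at most $e^4T$ at time $T$. Its value on leaving is at least $e^{c/\alpha}$, and Markov's inequality applies. $\square$

**Lemma E.4 (Repeated ascent).** *Let $h$ be small, and suppose $\alpha\le ch$, $\alpha hT\ge C$ and $B\le ch^{-q}$. There is an instance with Lipschitz gradient on which $T^{-1}\sum_{t\le T}\Theta(x_t)^2\ge ch$ with probability at least $3/4$.*

*Proof.* Take $f=\lambda F$ and $x_1=\gamma(0)$, so that $v=\lambda V_{H'(u)}$ on the tube. Where $H'\ge h$, use the exact oracle. By Lemma C.2, such a step stays in $\mathcal T$ and decreases $u$ by at least $\alpha/32$.

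Where $-h\le H'<h$, use Lemma D.1 with $g=\frac\lambda2V_{4h}$ and $\beta=h$. We may assume $B\pi\le1/4$. A batch with $j$ exceptional samples has mean
$$g+\frac j{B\pi}(v-g).$$
For $j=0$, the step again stays in $\mathcal T$ and decreases $u$ by at least $\alpha/32$. For $j\ge1$, put $\iota=B\pi/j\le1/4$. The mean is a positive multiple of $v-(1-\iota)g$, and hence of $V_\omega$ with
$$\omega=\frac{2\big(H'-2(1-\iota)h\big)}{1+\iota}\in[-6h,-h/2].$$
This step also stays in $\mathcal T$, and it increases $u$ by at most $4\alpha$.

With probability at least $3/4$, at most $4B\pi T$ batches contain an exceptional sample. Since $B\pi$ is at most a small constant, the lift of $u$ to $\mathbb R$ then decreases by at least $c\alpha T$ in total.

The period is $\bar Nb\le C/h$, and $\alpha hT\ge C$. The iterate therefore crosses the middle half of the ramp at least $c\alpha hT$ times. Each crossing contains at least $c/\alpha$ iterates, all with $\Theta\ge c$ by (16). Thus $\sum_{t\le T}\Theta(x_t)^2\ge chT$. $\square$

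*Proof of Theorem 5.2(a) and (b).* Suppose the visit guarantee holds. Lemma E.1 forces $\alpha\le C\varepsilon^2$. Lemma E.2, with $h$ a large constant multiple of $\varepsilon$, then forces $T\ge c/(\alpha\varepsilon^2)$. Since $T\le\exp(c/\varepsilon^2)$ with $c$ small, Lemma E.3 forces $B\ge c\varepsilon^{-q}$.

The average guarantee implies all three conditions. Take $h=K_2\varepsilon^2$ with $K_2$ a large constant. The first two hypotheses of Lemma E.4 then hold, and its conclusion would contradict the guarantee. Its last hypothesis must fail, so $B\ge c\varepsilon^{-2q}$.

Multiplying $T\ge c\varepsilon^{-4}$ by the batch bounds gives the stated costs, and part (c) attains them. Horizons above $\exp(c/\varepsilon^2)$ cost more. $\square$

## F PROOF OF COROLLARY 5.3

(a) If $T\ge C\varepsilon^{-4(q-1)}$, then (10) holds. Since $q\ge2$, we also have $T\eta\varepsilon^2\ge C'$. Lemma A.1 gives both guarantees.

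For the lower bound, use the instance of Appendix D.1 with $s$ fixed. The iterate enters the first stage at a parameter at most $u_1+b$, and every jump sends it back before that stage. To pass, it must make at least $D/(h\eta)\ge c/(\varepsilon^2\eta)$ consecutive exact steps from points of the stage. Each has conditional probability $1-\pi\le e^{-c\eta^p}$. A union bound over the starting time gives
$$\mathbb P(\tau_\varepsilon\le T)\le T\exp(-c\eta^{p-1}/\varepsilon^2).$$
With $\eta\asymp T^{-1/2}$, this is below $1/2$ whenever $T\le c(\varepsilon^2\log(1/\varepsilon))^{-2(q-1)}$ and $c$ is small.

(b) Substitute $B=T$ and $\alpha=\alpha_0/\sqrt T$ into Theorem 5.2. The least horizon has order $\varepsilon^{-\max\{4,q\}}$ for a visit and $\varepsilon^{-\max\{4,2q\}}=\varepsilon^{-2q}$ for the average. The oracle cost is $T^2$. $\square$
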